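\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sig}{sig}

\begin{document}
\title{Noise-Selected Objectives in Time-Varying Distributed Optimization without Detail Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Protocols for time-varying distributed optimization often couple the agents through signed powers of their differences, in order to reach consensus in a fixed time. For stochastic multi-agent systems they have been analyzed on detail-balanced graphs, where the coupling conserves an average. This paper determines what they do on all other strongly connected digraphs. We first extract a vector of weights from the noisy consensus dynamics. We then prove that strongly coupled agents follow the local gradients averaged with these weights, with a mean-square error bound that holds on an infinite horizon and uniformly in the three coupling gains. The noise is additive and only has to differ between neighbors, so one Brownian motion may drive the whole network. The weights are independent of the noise and the gains exactly when the graph is detail-balanced. On every other graph, noise can create a bias, remove a bias, or keep the agents arbitrarily far from a minimizer shared by all costs. A gain rule with sharp exponents restores correct tracking. Finally, two examples are worked out.
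\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed time-varying optimization, agents track the minimizer of a sum of private costs by exchanging states with their neighbors \cite{RR}. A common protocol adds a local gradient term to a coupling that applies signed powers to the difference across each edge. A power below one speeds up the last stage of consensus, and a power above one makes the settling time independent of the initial states \cite{NHZ}.

Li and Huang \cite{LH} brought this design to stochastic multi-agent systems (SMASs), and later to zeroth-order information \cite{LH2}. Both works require an undirected or detail-balanced graph, a condition already used for edgewise finite-time consensus in \cite{WX}. It makes the coupling terms cancel in an average of the states, and this cancellation identifies the cost being minimized. The condition is fragile, since one unidirectional link destroys it. For instance, the adjacency matrix printed in the second example of \cite{LH} has $a_{15,5}=2$ and $a_{5,15}=0$. For linear couplings the weaker condition of weight balance gives the same cancellation \cite{GC}. This suggests a question: \emph{without detail balance, which cost does the noisy protocol minimize?}

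Several neighboring cases are understood. Without noise, strong linear coupling averages the agents' vector fields \cite{LS}, and nonlinear coupling can produce a nonlinear mean of them \cite{LTS}. Nonlinear gossip with vanishing step sizes is treated in \cite{MB}. For linear coupling with additive noise, the collective motion is governed by the left null vector of the Laplacian, whatever the noise is \cite{MKK}. Our problem is one of diffusion approximation \cite{PV}, for which uniform-in-time results are now available \cite{XZ}, as are averaging results with degenerate noise \cite{KM}. As far as we know, these theories need nondegenerate fast noise or regular coefficients. Here the noise may have rank one, the coupling is not Lipschitz, and the fast dynamics need not contract a quadratic norm.

Our answer is that the agents minimize a weighted cost whose weights are selected by the noise. The mechanism is simple. Noise turns each nonlinear link into an approximately linear one, with a gain that depends on the fluctuations across that link. Such a change of gains preserves detail balance but can destroy weight balance. The paper makes four contributions. First, we construct the weights for every strongly connected digraph and all gains (Theorem \ref{th-w}). Second, we characterize detail balance through the weights and through the collective variance (Theorem \ref{th-db}). Third, we prove an infinite-horizon mean-square reduction to the weighted dynamics (Theorem \ref{th-main}). It yields a gain rule under which the protocol tracks the true optimum without detail balance (Corollary \ref{cor}). Fourth, we show that on every graph without detail balance the noise can create a bias, remove one, or destabilize a common minimizer (Theorem \ref{th-eff}).

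Section II collects preliminaries. Section III treats the consensus dynamics without costs, and Section IV treats the optimization problem. Section V contains examples, and Section VI concludes.

\section{Preliminaries}
\subsection{Graph theory and Notations}
The agents are indexed by $\mathfrak N=\{1,\dots,N\}$ with $N\ge2$. In the adjacency matrix $\mathcal A=(a_{ij})$ we have $a_{ij}>0$ if agent $i$ receives from $j\ne i$, and $a_{ij}=0$ otherwise. The edge set is $\mathcal E=\{(i,j):a_{ij}>0\}$ and the Laplacian is $\cL=\operatorname{diag}(\mathcal A\one)-\mathcal A$. The following assumption is in force throughout.

\begin{assumption}\label{A-graph}
The graph is strongly connected and weight-balanced, that is, $\one^T\cL=0$.
\end{assumption}

\begin{remark}
Weight balance is a normalization. A strongly connected graph has a positive vector $\xi$, unique up to scale, with $\xi^T\cL=0$. The weights $\xi_ia_{ij}$ are balanced. They are symmetric exactly when the graph is detail-balanced, and they are then the weights used in the protocol of \cite{LH}. Thus, under Assumption \ref{A-graph}, \emph{detail balance means $\mathcal A=\mathcal A^T$}.
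\end{remark}

\begin{table}[h]
\caption{Notations}\label{tab}
\centering
\begin{tabular}{|l|l|}\hline
$\sig^m(x)$ & $\operatorname{sign}(x)|x|^m$, applied to each coordinate\\\hline
$|\cdot|$ & Euclidean or Frobenius norm\\\hline
$[y]$ & $\max_iy_i-\min_iy_i$ for $y\in\R^N$\\\hline
$\mathbf e_i$, $\bar w$ & the $i$th unit column vector, and the row vector $\one^T/N$\\\hline
$\mathcal F_s$, $\E_s$ & the Brownian filtration, and expectation given $\mathcal F_s$\\\hline
$\|X\|_m$, $\|X\|_m^*$ & $(\E|X|^m)^{1/m}$, and $\limsup_{t\to\infty}\|X_t\|_m$ for a process\\\hline
\end{tabular}
\end{table}

Table \ref{tab} lists further notation. We fix $0<\kappa<p<1<q$. Initial states are deterministic. Positive constants $c,C$ may change from line to line. They may depend on the graph, the exponents, the dimensions, the noise matrices, the order of a moment, and the bounds in the assumptions. They never depend on the coupling gains, on time, or on the initial states.

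\subsection{Basic knowledge}
We use the Burkholder--Davis--Gundy (BDG) inequality, It\^o's representation theorem and the Cameron--Martin formula as in \cite{RY}, together with the next two lemmas.

\begin{lemma}\cite{RY}\label{l-loc}
The local times $\Lambda^a$ of a continuous semimartingale $\eta$ on $[s,t]$ satisfy
\[
\Lambda^a=|\eta_t-a|-|\eta_s-a|-\int_s^t\operatorname{sign}(\eta-a)\,d\eta,\qquad
\int_s^t\chi(\eta)\,d\langle\eta\rangle=\int_\R\chi(a)\Lambda^a\,da
\]
for every Borel function $\chi\ge0$, with the convention $\operatorname{sign}(0)=-1$.
\end{lemma}

\begin{lemma}\cite{Sen}\label{l-dob}
For a stochastic matrix $P$ let $\rho(P)=\frac12\max_{i,j}\sum_l|P_{il}-P_{jl}|$. Then $[Pv]\le\rho(P)[v]$, $\rho(PP')\le\rho(P)\rho(P')$ and $\rho(P)\le1-\min_{i,j}P_{ij}$.
\end{lemma}

For $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta+\gamma=1$, define the normalized coupling
\[
g(r)=\alpha\sig^p(r)+\beta\sig^q(r)+\gamma r,\qquad b_i(y)=\sum_ja_{ij}g(y_j-y_i).
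\]
The function $g$ is odd and increasing, and
\begin{equation}\label{dbl}
g(1)=1,\qquad \lambda^pg(r)\le g(\lambda r)\le\lambda^qg(r)\quad(r\ge0,\ \lambda\ge1).
\end{equation}

\begin{lemma}\label{l-g}
Let $\eta\ne0$, $\delta\in\R$, $k=(1+|\eta|+|\delta|)^q(1+|\eta|^{p-1-\kappa})$ and $\nu=\max\{1,\frac{q-1}{1+\kappa-p}\}$. Then
\[
ck^{-\nu}\le\frac{g(\eta+\delta)-g(\eta)}{\delta}\le Ck,\qquad
|g(\eta+\delta)-g(\eta)-g'(\eta)\delta|\le Ck|\delta|^{1+\kappa},
\]
where the quotient means $g'(\eta)$ if $\delta=0$.
\end{lemma}
\begin{proof}
For each power, scale to $\eta=1$ and distinguish $|\delta|\le\frac12$ from $|\delta|>\frac12$. For $\sig^p$, the quotient lies between $p(|\eta|+|\delta|)^{p-1}$ and $C|\eta|^{p-1}$, and the remainder is at most $C|\eta|^{p-1-\kappa}|\delta|^{1+\kappa}$. For $\sig^q$, the quotient lies between $c|\eta|^{q-1}$ and $C(|\eta|+|\delta|)^{q-1}$, and the remainder is at most $C|\eta|^{-\kappa}(|\eta|+|\delta|)^{q-1}|\delta|^{1+\kappa}$. Hence the claim holds for each of the three terms of $g$, and so for their convex combinations.
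\end{proof}

\subsection{Stability}
The quadratic Lyapunov function of \cite{LH} relies on symmetry. We replace it by a geometrically weighted sum of the sorted states, a device used for cut-balanced systems in \cite{HT}.

\begin{lemma}\label{l-V}
There is a seminorm $V$ on $\R^N$, depending only on the graph and $q$, with $c[z]\le V(z)\le[z]$ and the following property. If $\dot z=b(z+\xi)+h$, then almost everywhere
\[
\tfrac{d}{dt}V(z)\le-c\,g(V(z))+Cg([\xi])+C[h].
\]
\end{lemma}
\begin{proof}
For $0<\theta\le\frac12$ let $V_+(z)=\sum_l\theta^lz_{(l)}$, where $z_{(1)}\ge\dots\ge z_{(N)}$ are the sorted entries. This is the maximum of $N!$ linear forms. So $V(z)=V_+(z)+V_+(-z)$ is a seminorm, and $(\theta-\theta^N)[z]\le V(z)\le[z]$.

At almost every time, the derivative of $V_+(z)$ equals that of any maximizing form. Relabel so that $z_1\ge\dots\ge z_N$, and put $G=\max_{l<N}\theta^lg(z_l-z_{l+1})$. For $r,\omega\ge0$ we have
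\[
g(r+\omega)\le g(2r)+g(2\omega),\qquad g(-r+\omega)\le-g(r/2)+2g(\omega).
\]
Moreover, \eqref{dbl} gives $\theta^ig(2(z_j-z_i))\le(2N)^q\theta G$ for $j<i$. Therefore
\[
\sum_i\theta^ib_i(z+\xi)\le Cg([\xi])+C\theta G-2^{-q}\sum_{i<j}\theta^ia_{ij}g(z_i-z_j),
\]
with $C$ independent of $\theta$. Let $l$ attain $G$. By strong connectivity, some edge has $i\le l<j$, so the last sum is at least $G\min_{\mathcal E}a_{ij}$. Fix $\theta$ so small that $C\theta G$ cancels at most half of this negative term. Also $G\ge\theta^NN^{-q}g([z])$. The same argument applies to $-z$. Finally, the two terms containing $h$ add up to a linear form that vanishes on $\one$, and so to at most $C[h]$.
\end{proof}

Let $W$ be a $d$-dimensional Brownian motion. Consider a family of $\R^N$-valued processes with adapted inputs,
\begin{equation}\label{fam}
dZ^k=(b(Z^k)+h^k)\,dt+S^kdW\quad(1\le k\le n'),\qquad R_t=\sum_kV(Z_t^k).
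\end{equation}
The variable $\omega_s=\max_k\sup_{s\le t\le s+1}[S^k(W_t-W_s)]$ is independent of $\mathcal F_s$ and has all exponential moments.

\begin{lemma}\label{l-mom}
There is $c_0>0$, depending only on the graph, $q$ and $n'$, such that the following holds. If $[h^k_t]\le L_0+c_0g(R_t)$ for all $k,t$ and a constant $L_0$, then for each $m>0$
\begin{gather}
\sup_{[s,s+1]}R\le R_s+C(1+\omega_s),\qquad \E_se^{mR_{s+1}}\le\tfrac12e^{mR_s}+C_m,\label{drift}\\
\E\sup_{[t,t+1]}e^{mR}\le C(1+2^{-t}e^{mR_0}).\label{expm}
\end{gather}
If $\beta>0$, then also $R_1\le C\beta^{-1/(q-1)}+C(1+\omega_0)$.
\end{lemma}
\begin{proof}
On $[s,s+1]$ put $U_t=\sum_kV(Z_t^k-S^k(W_t-W_s))$, so that $U_s=R_s$ and $|R-U|\le n'\omega_s$. For small $c_0$, Lemma \ref{l-V} and \eqref{dbl} give $\dot U\le-2c_1g(U)+Cg(1+\omega_s)$ with $c_1>0$. By \eqref{dbl} again, there is a constant $A$ such that $\dot U\le-c_1g(U)$ whenever $U\ge A(1+\omega_s)$. Hence
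\[
R_t\le\varphi(t-s,R_s)+C(1+\omega_s),
\]
where $\partial_t\varphi=-c_1g(\varphi)$ and $\varphi(0,r)=r$. For $r\ge2$ we have $r-\varphi(1,r)\ge\min\{r/2,c_1(r/2)^p\}$, which tends to infinity with $r$. This proves \eqref{drift}, and iteration gives \eqref{expm}. The last claim follows from $g(r)\ge\beta r^q$.
\end{proof}

\begin{remark}\label{r-exist}
Each input below is either a given bounded process, or a continuous function of time and state that is Lipschitz in the state and satisfies the bound of Lemma \ref{l-mom}. After subtracting $S^kW$, system \eqref{fam} is an ordinary differential equation with local solutions for every path. These are unique, because the coupling cannot increase the largest absolute coordinate of the difference of two solutions. They are global, because \eqref{drift} bounds $b$ and the inputs grow at most linearly. Thus there is a unique strong solution, and it depends continuously on the initial state and the path.
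\end{remark}

\section{Consensus problem}
We begin with one coordinate and no costs.

\begin{problem}\label{P1}
For $S\in\R^{N\times d}$ with rows $S_i$, consider
\begin{equation}\label{free}
dY=b(Y)\,dt+S\,dW,\qquad Y_0=y,
\end{equation}
with solution $Y^y$. Determine the mean influence of each agent on the position of the group, and the rate at which the group diffuses.
\end{problem}

\begin{definition}
The matrix $S$ is \emph{admissible} if $S_i\ne S_j$ for all $(i,j)\in\mathcal E$.
\end{definition}

Almost every $S$ is admissible, even for $d=1$. We assume admissibility throughout this section.

\begin{notation}\label{not}
Let $Y$ and $Z$ belong to a family satisfying Lemma \ref{l-mom}. Suppose both have noise matrix $S$, the input of $Y$ is zero, and the input of $Z$ is $h$. Put $v=Z-Y$, $\eta_{ij}=Y_j-Y_i$ and
\[
K_t=(1+R_t)^q\sum_{(i,j)\in\mathcal E}(1+|\eta_{ij,t}|^{p-1-\kappa}),\qquad \bar K_s=\int_s^{s+1}K_t\,dt.
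\]
Let $Q$ and $\tilde Q$ have zero row sums and off-diagonal entries
\[
Q_{ij}=a_{ij}g'(\eta_{ij}),\qquad \tilde Q_{ij}=a_{ij}\frac{g(\eta_{ij}+v_j-v_i)-g(\eta_{ij})}{v_j-v_i}.
\]
By Lemma \ref{l-g},
\begin{equation}\label{lin}
\dot v=\tilde Qv+h=Qv+r+h,\qquad |r_t|\le CK_t[v_t]^{1+\kappa}.
\end{equation}
Let $P(t,s)$ solve $\partial_tP=Q_tP$ with $P(s,s)=I$, and put $\rho(t,s)=\rho(P(t,s))$. Define $\tilde P$ and $\tilde\rho$ from $\tilde Q$ in the same way.
\end{notation}

The first estimate below shows that $Q$ and $\tilde Q$ are locally integrable, so $P$ and $\tilde P$ are well-defined stochastic matrices.

\begin{lemma}\label{l-con}
For $m\ge1$ and $t\ge s$,
\begin{gather}
(\E_s\bar K_s^m)^{1/m}\le C(1+R_s)^{2q},\label{K}\\
P_{ij}(s+1,s)\ge ce^{-C\bar K_s},\qquad \E_s\rho(t,s)\le Ce^{R_s-c(t-s)}.\label{con}
\end{gather}
The bounds \eqref{con} also hold for $\tilde P$ and $\tilde\rho$.
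\end{lemma}
\begin{proof}
On an edge, $d\langle\eta_{ij}\rangle=|S_i-S_j|^2dt$ with $|S_i-S_j|>0$, and the drift of $\eta_{ij}$ is bounded by $C(1+R)^q$. By Lemma \ref{l-loc}, BDG and \eqref{drift}, its local times on $[s,s+1]$ satisfy $(\E_s(\Lambda^a)^m)^{1/m}\le C(1+R_s)^q$, uniformly in $a$. Furthermore,
\[
\int_s^{s+1}|\eta_{ij}|^{p-1-\kappa}dt\le1+C\int_{-1}^1|a|^{p-1-\kappa}\Lambda^a\,da .
\]
Since $\kappa<p$, the inequalities of Minkowski and Cauchy--Schwarz give \eqref{K}.

Split $[s,s+1]$ into $N$ equal intervals $I$. The propagator over $I$ has diagonal entries at least $e^{-C\bar K_s}$. Its entry on an edge is at least $e^{-C\bar K_s}\int_IQ_{ij}$, and $\int_IQ_{ij}\ge c\int_IK^{-\nu}\ge c\bar K_s^{-\nu}$ by Lemma \ref{l-g} and Jensen's inequality. Any two agents are joined by a path with fewer than $N$ edges. Multiplying the $N$ propagators proves the first bound in \eqref{con}.

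By this bound, \eqref{K} and Jensen's inequality, there is a constant $\delta>0$ with $\E_s\rho(s+1,s)\le1-\delta$ on $\{e^{R_s}\le4C_1\}$, where $C_1$ comes from \eqref{drift}. With $A=2C_1/\delta$ we obtain
\[
\E_s\big(\rho(s+1,s)(A+e^{R_{s+1}})\big)\le
\begin{cases}(1-\delta/2)A+\frac12e^{R_s},&e^{R_s}\le4C_1,\\ A+\frac34e^{R_s},&e^{R_s}>4C_1.\end{cases}
\]
Both expressions are at most $\lambda(A+e^{R_s})$ for a constant $\lambda<1$. Iteration and Lemma \ref{l-dob} give the second bound. The proof for $\tilde P$ is identical.
\end{proof}

For $t'\ge t$, the rows of $P(t',s)$ are convex combinations of those of $P(t,s)$. By \eqref{con}, all rows converge almost surely to one probability row vector $\pi_s$, and
\begin{equation}\label{pi}
|\mathbf e_i^TP(t,s)-\pi_s|\le2\rho(t,s),\qquad \pi_s=\pi_tP(t,s),\qquad \dot\pi=-\pi Q.
\end{equation}
The process $\pi$ depends on the future noise. However, $\pi$ and $v$ are absolutely continuous, so \eqref{lin} gives the pathwise identity
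\begin{equation}\label{key}
\tfrac{d}{dt}(\pi v)=\pi(h+r).
\end{equation}
This identity replaces the conserved average. Put $\psi(y)=\E\pi_0$ when $Y_0=y$. Then $\psi(y+a\one)=\psi(y)$, and the Markov property gives $\E_s\pi_s=\psi(Y_s)$.

\begin{theorem}\label{th-w}
There are a probability row vector $w$ with $w_i\ge c$ and a number $D$, both determined by the graph, $g$ and $S$, such that
\begin{equation}\label{mix}
\big|\E\psi(Y_t^y)-w\big|+\big|\E|\psi(Y_t^y)S|^2-D\big|\le Ce^{C[y]-ct}.
\end{equation}
They satisfy $|wS|^2\le D\le\max_i|S_i|^2$. Moreover, the martingale $M_t=\int_0^t\psi(Y_s^0)S\,dW_s$ satisfies
\begin{equation}\label{mart}
\|Y_{i,t}^0-M_t\|_2\le C\qquad(i\in\mathfrak N,\ t\ge0).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: regularity of $\psi$.} Since $b$ is odd, $\E Y_t^0=0$. The difference $Y_t^y-Y_t^0=\tilde P(t,0)y$ is bounded and converges to a multiple of $\one$. Hence $\Psi(y)=\lim_t\E Y^y_{1,t}$ exists. Apply \eqref{key} to $Y=Y^y$ and $Z=Y^{y+u}$ with $|u|\le2$. Since $[v_t]\le\tilde\rho(\lfloor t\rfloor,0)[u]$, Lemmas \ref{l-mom} and \ref{l-con} give
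\begin{equation}\label{tay}
|\Psi(y+u)-\Psi(y)-\psi(y)u|\le C|u|^{1+\kappa}\sum_{l\ge0}\|\bar K_l\|_2\|\tilde\rho(l,0)\|_2\le Ce^{C[y]}|u|^{1+\kappa}.
\end{equation}
Let $|y'-y|=|u|\le1$. Use \eqref{tay} at $y$ with increments $y'-y$ and $y'-y+u$, and at $y'$ with increment $u$. This gives $|(\psi(y')-\psi(y))u|\le Ce^{C[y]}|u|^{1+\kappa}$. As $\psi$ is bounded and invariant under shifts by $\one$, it follows for all $y,y'$ that
\[
|\psi(y')-\psi(y)|\le Ce^{C[y]}[y'-y]^\kappa .
\]

\emph{Step 2: the limits.} For $\chi=\psi$ or $\chi=|\psi S|^2$, we deduce
\[
\E|\chi(Y_t^y)-\chi(Y_t^0)|\le C\|e^{C[Y_t^0]}\|_2\,\|\tilde\rho(t,0)^\kappa\|_2\,[y]^\kappa\le Ce^{C[y]-ct}.
\]
Integrating in $y$ against the law of $Y_s^0$ gives $|\E\chi(Y^0_{t+s})-\E\chi(Y_t^0)|\le Ce^{-ct}$ for all $s\ge0$. So the limits $w,D$ exist and \eqref{mix} holds. The bounds on $D$ follow from convexity. By \eqref{con} and \eqref{pi}, each entry of $\pi_s$ is at least $ce^{-C\bar K_s}$, whence $w_i\ge c$.

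\emph{Step 3: the martingale.} Let $Y=Y^0$, fix $i,t$, and write $Y_{i,t}=\int_0^tH_s\,dW_s$. Take $s_0<s_1\le t$ and a bounded $\mathcal F_{s_0}$-measurable vector $\xi\in\R^d$. Let $Z$ start from $0$ with input $h=\delta S\xi\,1_{(s_0,s_1]}$, where $\delta>0$. By \eqref{lin}, $v=O(\delta)$ uniformly, and so
\[
\E Z_{i,t}=\delta\,\E\int_{s_0}^{s_1}\mathbf e_i^TP(t,s)S\xi\,ds+O(\delta^{1+\kappa}).
\]
The Cameron--Martin formula, applied conditionally on $\mathcal F_{s_0}$, gives
\[
\E Z_{i,t}=\delta\,\E\big(Y_{i,t}\,\xi^T(W_{s_1}-W_{s_0})\big)+o(\delta)=\delta\,\E\int_{s_0}^{s_1}H_s\xi\,ds+o(\delta).
\]
Therefore $H_s=\E_s(\mathbf e_i^TP(t,s))S$ for almost every $s$. By It\^o's isometry and \eqref{pi},
$\E|Y_{i,t}-M_t|^2\le C\int_0^t\E\rho(t,s)\,ds\le C$.
\end{proof}

\begin{remark}
The process $\pi$ is an absolute probability process, as in \cite{TN}. The weighting in Lemma \ref{l-con} is modeled on \cite{HM}, and Step 3 is Bismut's derivation of the Clark formula \cite{Bis}. The vector $w$ is a mean response, similar in spirit to the collective phase sensitivity of \cite{KN}. The local-time bound \eqref{K} lets these tools work with an unbounded $g'$ and degenerate noise.
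\end{remark}

To describe the dependence on the noise, let $\mathcal N$ be a standard normal variable. Define numbers $\varrho_{ij}\ge0$ and row vectors $J_m(S)$, $m\in\{p,q\}$, by
\[
\varrho_{ij}^2=\int_0^\infty|(\mathbf e_i-\mathbf e_j)^Te^{-\cL t}S|^2dt,\qquad
J_m(S)_j=m\,\E|\mathcal N|^{m-1}\sum_{i:\,a_{ij}\ne a_{ji}}(a_{ij}-a_{ji})\varrho_{ij}^{m-1}.
\]
Here $\varrho_{ij}^2$ is the stationary variance of $Y_i-Y_j$ under linear coupling.

\begin{theorem}\label{th-db}
The following statements hold.
\begin{enumerate}
\item If $\mathcal A=\mathcal A^T$ or $\gamma=1$, then $w=\bar w$ and $D=|\bar wS|^2$.
\item In general, $|w-\bar w|+\big|\sqrt D-|\bar wS|\big|\le C(\alpha+\beta)$, and as $\alpha+\beta\to0$,
\begin{equation}\label{exp}
Nw\cL=\alpha J_p(S)+\beta J_q(S)+o(\alpha+\beta).
\end{equation}
\item If $\mathcal A\ne\mathcal A^T$, then for every $d\ge1$ and $(\lambda_1,\lambda_2)\ne(0,0)$ we have $\lambda_1J_p(S)+\lambda_2J_q(S)\ne0$ for almost every $S$.
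\item If $\mathcal A\ne\mathcal A^T$, $\gamma<1$ and the rows of $S$ are affinely independent, then $D>|wS|^2$.
\end{enumerate}
In particular, $w$ is independent of the noise and the gains if and only if the graph is detail-balanced.
\end{theorem}
\begin{proof}
1) In both cases $\one^TQ=0$. So $P$ is doubly stochastic and $\pi=\bar w$.

2) Take $Y=Y^0$ and $Q'=Q+\cL$. Then $|Q'|\le C(\alpha+\beta)K$ and $Q'\one=0$. Also $|e^{-\cL t}-\one\bar w|\le Ce^{-ct}$. Differentiating $\pi_te^{-\cL(t-s)}$ in $t$ gives
\[
\pi_s=\bar w+\int_s^\infty\pi_tQ'_te^{-\cL(t-s)}dt,\qquad\text{so}\qquad\Big\|\sup_{[t,t+1]}|\pi-\bar w|\Big\|_2\le C(\alpha+\beta).
\]
This proves the first claim. Now integrate $\dot\pi=\pi\cL-\pi Q'$ over $[t,t+1]$ and use $\E\pi_t\to w$. We get
\begin{equation}\label{st}
\limsup_{t\to\infty}\Big|w\cL-\E\int_t^{t+1}\bar wQ'_s\,ds\Big|\le C(\alpha+\beta)^2 .
\end{equation}
Since $g'$ is even and the graph is weight-balanced,
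\[
N(\bar wQ')_j=\sum_i(a_{ij}-a_{ji})\big(\alpha p|\eta_{ij}|^{p-1}+\beta q|\eta_{ij}|^{q-1}\big).
\]
Let $Y^{\rm lin}$ solve \eqref{free} from $0$ with $\gamma=1$. Variation of constants and \eqref{expm} give $\|[Y_t-Y_t^{\rm lin}]\|_2\le C(\alpha+\beta)$, and $Y^{\rm lin}_{j,t}-Y^{\rm lin}_{i,t}$ converges in law to $\varrho_{ij}\mathcal N$. For $m\in\{p,q\}$ and $A\ge1$, the function $\min\{|\eta|^{m-1},A\}$ is bounded and uniformly continuous. At $\eta=\eta_{ij}$ it differs from $|\eta|^{m-1}$ by at most $CA^{-c}K$. In view of \eqref{K}, it follows that
\[
\lim_{\alpha+\beta\to0}\ \limsup_{t\to\infty}\Big|\E\int_t^{t+1}|\eta_{ij}|^{m-1}ds-\E|\varrho_{ij}\mathcal N|^{m-1}\Big|=0 .
\]
Substitution into \eqref{st} proves \eqref{exp}.

3) Choose $j$ such that the numbers $k_i=a_{ij}-a_{ji}$ are not all zero. Adding one row vector to all rows of $S$ does not change $J_m$, so we normalize $S_j=0$. Each $G_i(S)=\varrho_{ij}^2$ is a nonnegative quadratic form, positive when $S_i\ne0$. Let $\mathcal U$ be a connected component of $\{S:S_i\ne0\text{ for all }i\ne j\}$. It is preserved when rows are multiplied by positive numbers.

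Put $\vartheta=(m-1)/2\ne0$, and suppose that $\sum_{i\ne j}k_iG_i^\vartheta=0$ on $\mathcal U$. Since $\frac{d}{dt}G_i(e^{-\cL t}S)|_{t=0}=-|S_i|^2$, we also have
\[
\sum_{i\ne j}k_iG_i(S)^{\vartheta-1}|S_i|^2=0\quad\text{on }\mathcal U .
\]
Take $l$ with $k_l\ne0$ and $S'\in\mathcal U$. Let $S^0$ keep row $l$ of $S'$ and have all other rows zero. Substitute $S=S^0+\delta S'$ and let $\delta\downarrow0$. The term $i=l$ has a finite nonzero limit. The other terms with $G_i(S^0)>0$ tend to zero. If $G_i(S^0)=0$, then $G_i(S)=\delta^2G_i(S')$, so the remaining terms add up to a constant multiple of $\delta^{2\vartheta}$. This cannot have a finite nonzero limit, which is a contradiction.

Thus neither $(J_p)_j$ nor $(J_q)_j$ vanishes identically on the cone $\mathcal U$. They are homogeneous of different degrees, so the same is true of every nontrivial linear combination. Such a combination is real analytic on $\mathcal U$, and its zero set is therefore null.

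4) Suppose that $D=|wS|^2$. By \eqref{mix} and affine independence, $\E|\psi(Y_t^0)-w|^2\to0$. Affine independence also means that the range of $S$ and $\one$ span $\R^N$. Hence, modulo $\one$, a suitable path $W$ steers \eqref{free} from any point to any other in unit time. If $\psi\not\equiv w$, then Remark \ref{r-exist} and the full support of Wiener measure show that $y\mapsto\E|\psi(Y_1^y)-w|^2$ is continuous and everywhere positive. As $[Y_t^0]$ is tight, this contradicts the limit above.

So $\psi\equiv w$, and $\Psi(y)=wy$ by \eqref{tay}. The Markov property and the bound $|\E Y^y_{1,t}|\le|y|$ give $\E\Psi(Y_t^y)=\Psi(y)$. Differentiating at $t=0$ yields
\begin{equation}\label{cons}
0=wb(y)=\sum_{i<j}(w_ia_{ij}-w_ja_{ji})\,g(y_j-y_i)\qquad(y\in\R^N).
\end{equation}
Apply $\partial_i\partial_j$ at points with distinct coordinates. Since $g''\not\equiv0$, we obtain $w_ia_{ij}=w_ja_{ji}$. Then $w\cL=0$, so $w=\bar w$ and $\mathcal A=\mathcal A^T$, contrary to the hypothesis.
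\end{proof}

\begin{remark}
Formula \eqref{exp} proves, to first order, what statistical linearization \cite{RS} would suggest. The weak inequality $D\ge|wS|^2$ is of the fluctuation--response type \cite{DS}, and for linear networks with independent noises it is the equality found in \cite{MKK}. Part 4) identifies the equality case for nonlinear couplings, with no smallness condition.
\end{remark}

\section{Distributed optimization problem}
We now restore the costs and the original gains.

\begin{problem}\label{P2}
The agents $x_i\in\R^n$ are meant to track $x_t^*=\arg\min_x\sum_if_i(t,x)$. They obey $dx_i=u_i\,dt+\sigma_i\,dB$, where $B$ is a $d$-dimensional Brownian motion and
\begin{equation}\label{prot}
u_i=\sum_ja_{ij}\big(\alpha_2\sig^p(x_j-x_i)+\beta_2\sig^q(x_j-x_i)+\gamma_3(x_j-x_i)\big)+F_i(t,x_i),
\end{equation}
with $\alpha_2,\beta_2\ge0$ and $\gamma_3\ge1$. Determine what they track when the coupling is strong.
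\end{problem}

\begin{assumption}\label{A-noise}
The matrices $\sigma_i\in\R^{n\times d}$ are constant. For each $k\le n$, the matrix $S^k$ whose $i$th row is the $k$th row of $\sigma_i$ is admissible.
\end{assumption}

\begin{assumption}\label{A-F}
The fields $F_i$ are continuous, and there are $\mu,L>0$ such that
\begin{enumerate}
\item $F_i$ is $L$-Lipschitz in $x$ and $\mu$-contractive, that is, $\langle x-y,F_i(t,x)-F_i(t,y)\rangle\le-\mu|x-y|^2$;
\item $|F_i(t,0)|\le L$, $|F_i(t,x)-F_j(t,x)|\le L$, and $F_i-F_j$ is $L$-Lipschitz in $t$.
\end{enumerate}
\end{assumption}

\begin{remark}
The gains are named as in \cite{LH}. The main case is $F_i=-\gamma_4\nabla f_i$ with $L_1$-strongly convex costs and $\mu=\gamma_4L_1$. Bounded differences of gradients are also assumed in \cite{LH,LH2}. The prediction term $-z_i^{-1}\nabla_{xt}f_i$ of \cite{LH} may be included in $F_i$ when $z_i$ is deterministic and Assumption \ref{A-F} remains valid. We do not analyze the estimator that produces $z_i$. Assumption \ref{A-noise} allows common as well as independent noises, but it excludes neighbors with identical $\sigma_i$, as in the simulations of \cite{LH}.
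\end{remark}

Let $\eps\in(0,\gamma_3^{-1/2}]$ be the unique number for which the normalized gains
\begin{equation}\label{norm}
\alpha=\alpha_2\eps^{1+p},\qquad\beta=\beta_2\eps^{1+q},\qquad\gamma=\gamma_3\eps^2
\end{equation}
add up to one. It tends to zero as soon as any of the three gains tends to infinity. Put $\tau=t/\eps^2$, $W_\tau=B_t/\eps$ and $Z^k_{i,\tau}=x^k_{i,t}/\eps$, where $k$ denotes the coordinate. In the time $\tau$, the closed loop is \eqref{fam} with
\begin{equation}\label{h}
h_i^k=\eps F_i^k(t,x_i),\qquad [h^k]\le C\eps(1+\eps R)\le C+Cg(R)/\gamma_3 .
\end{equation}
Fix a constant $\gamma_*\ge1$ so large that Lemma \ref{l-mom} applies, with $n'\le2n$, whenever $\gamma_3\ge\gamma_*$. Practical fixed-time consensus then follows without detail balance.

\begin{theorem}\label{th-cons}
Under Assumptions \ref{A-noise}--\ref{A-F} and $\gamma_3\ge\gamma_*$, the closed loop has a unique strong solution. There is $T<\infty$ such that $\E\exp(c|x_{i,t}-x_{j,t}|/\eps)\le C$ for all $i,j$ and $t\ge T$. If $\beta_2>0$, then $T$ is independent of the initial states.
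\end{theorem}
\begin{proof}
Use Remark \ref{r-exist}, the bound $|x_i-x_j|\le C\eps R$, and \eqref{expm}. If $\beta_2>0$, start the iteration of \eqref{drift} at $\tau=1$, using the last claim of Lemma \ref{l-mom}.
\end{proof}

Let $w^k,D^k,M^k$ be given by Theorem \ref{th-w} for $S^k$ and the gains \eqref{norm}. Define
\[
\bar F^k(t,x)=\sum_iw_i^kF_i^k(t,x),\qquad \cM_t^k=\eps M^k_{t/\eps^2}.
\]
The martingale $\cM$ does not depend on the costs. Its quadratic variation has a bounded rate, and $\frac{d}{dt}\E|\cM_t^k|^2\to D^k$ as $t\to\infty$. The next theorem is the main result.

\begin{theorem}\label{th-main}
Under Assumptions \ref{A-noise}--\ref{A-F} and $\gamma_3\ge\gamma_*$, there are processes $\hat x$ and $\Upsilon$, not necessarily adapted, such that
\begin{equation}\label{red}
d\hat x=(\bar F(t,\hat x)+\Upsilon)\,dt+d\cM,\qquad \max_i\|x_i-\hat x\|_2^*+\|\Upsilon\|_2^*\le C\eps^\kappa .
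\end{equation}
If $\bar F$ is $\mu$-contractive, then every solution of $dX=\bar F(t,X)\,dt+d\cM$ satisfies $\|x_i-X\|_2^*\le C\eps^\kappa$. The constant $C$ is independent of $\alpha_2,\beta_2,\gamma_3$ and of the initial states.
\end{theorem}
\begin{proof}
Add to the family $Z^1,\dots,Z^n$ the solutions $Y^k$ of \eqref{free} with noise $S^k$ and initial value $0$. Apply Notation \ref{not} to each pair $(Y^k,Z^k)$. All norms below are locally bounded in time, so initial segments of exponentially weighted integrals do not affect upper limits.

\emph{Step 1: the costs barely change the disagreement.} By \eqref{lin},
\[
[v^k_\tau]\le\tilde\rho(\tau,0)[v_0^k]+\int_0^\tau\tilde\rho(\tau,s)[h^k_s]\,ds .
\]
Within one further unit of time, $[v^k]$ grows by at most the integral of $[h^k]$. Since $\tilde\rho\le1$, the bound \eqref{con} gives exponential decay of each of its moments. Hence \eqref{expm}, \eqref{K}, \eqref{h} and H\"older's inequality yield
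\begin{equation}\label{vr}
\Big\|\sup_{[\tau,\tau+1]}[v^k]\Big\|_m^*\le C\eps,\qquad\Big\|\int_\tau^{\tau+1}|r_s^k|\,ds\Big\|_2^*\le C\eps^{1+\kappa}.
\end{equation}

\emph{Step 2: the collective state.} Put $\tilde x_t^k=\eps(\pi_\tau^kv_\tau^k+M_\tau^k)$. Then
\[
x_i^k-\tilde x^k=\eps(v_i^k-\pi^kv^k)+\eps(Y_i^k-M^k),
\]
so $\|x_i-\tilde x\|_2^*\le C\eps$ by \eqref{mart} and \eqref{vr}. Let $\Delta^k$ be the bounded adapted vector with entries $F_i^k(t,x_1)-F_1^k(t,x_1)$. Identity \eqref{key} gives
\[
d\tilde x^k=\Big(\bar F^k(t,x_1)+\underbrace{\eps^{-1}\pi^kr^k+\sum_i\pi_i^k\big(F_i^k(t,x_i)-F_i^k(t,x_1)\big)}_{\Phi_1^k}+\underbrace{(\pi^k-w^k)\Delta^k}_{\Phi_2^k}\Big)dt+d\cM^k .
\]
In the original time, define $I_l(t)=\int_0^te^{-(t-s)}\Phi_l(s)\,ds$ for $l=1,2$, and set
\[
\hat x=\tilde x-I_1-I_2,\qquad\Upsilon=I_1+I_2+\bar F(t,x_1)-\bar F(t,\hat x).
\]
The equation in \eqref{red} then holds, and it remains to prove $\|I_l\|_2^*\le C\eps^\kappa$. For $I_1$, split the integral into intervals of length $\eps^2$ and use Minkowski's inequality, \eqref{vr} and $|x_i-x_1|\le C\eps R$.

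\emph{Step 3: a preliminary bound.} Since $|I_2|\le C$, we already know that $\|\Upsilon\|_2^*+\|x_1-\hat x\|_2^*\le C$. Let $O_t=\int_0^te^{-(t-s)}d\cM_s$, so that $\|O_t\|_2\le C$. Because $\bar F-F_1$ is bounded, Assumption \ref{A-F} gives
\[
\tfrac{d}{dt}|\hat x-O|\le-\mu|\hat x-O|+C(1+|O|+|\Upsilon|).
\]
Thus $\|x_1\|_2^*\le C$.

\emph{Step 4: averaging the weights.} We omit $k$ and work in the time $\tau$. Let $\ell=\lceil A\log(2/\eps)\rceil$ for a large constant $A$. By Step 3, \eqref{expm} and the equation for $x_1$, the increment of $x_1$ over $[\tau-\ell,\tau]$ has $\|\cdot\|_2^*$-norm at most $C\eps\ell$. The same is therefore true of $\Delta_\tau-\Delta_{\tau-\ell}$. At this cost we may replace $\Phi_2$ by the bounded process
\[
G_\tau=(\pi_\tau-w)\Delta_{\tau-\ell}.
\]
Let $\tau'\ge\tau+2\ell$. Replacing $\pi_\tau$ by $\mathbf e_1^TP(\tau+\ell,\tau)$ changes $G_\tau$ by at most $C\rho(\tau+\ell,\tau)$, and makes it $\mathcal F_{\tau'-\ell}$-measurable. Also, \eqref{mix} and the Markov property give
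\[
|\E_{\tau'-\ell}G_{\tau'}|\le C\exp(C[Y_{\tau'-\ell}]-c\ell).
\]
Applying \eqref{expm} and \eqref{con} to $Y$ alone, we get $|\E(G_\tau G_{\tau'})|\le Ce^{-c\ell}\le C\eps^2$. Now expand the second moment of $\int e^{-(t-s)}G_{s/\eps^2}\,ds$ as a double integral. The pairs with $|s-s'|<2\eps^2\ell$ contribute at most $C\eps^2\ell$, and the others at most $C\eps^2$. Hence $\|I_2\|_2^*\le C\eps\ell\le C\eps^\kappa$, which proves \eqref{red}.

If $\bar F$ is $\mu$-contractive, then $\frac{d}{dt}|\hat x-X|\le-\mu|\hat x-X|+|\Upsilon|$. This gives the last claim.
\end{proof}

We can now say which cost is minimized.

\begin{corollary}\label{cor}
In Theorem \ref{th-main}, let $F_i=-\gamma_4\nabla f_i$ with $L_1$-strongly convex $f_i$, and let $\mu=\gamma_4L_1$.
\begin{enumerate}
\item Suppose that all $w^k$ equal one vector $w$, as they do when $n=1$, and put $f^w=\sum_iw_if_i$. Alternatively, suppose that $f_i=\sum_kf_{ik}(t,x^k)$, and put $f^w=\sum_{i,k}w_i^kf_{ik}$. If the minimizer $x_t^w$ of $f^w$ is $\upsilon$-Lipschitz in $t$, then
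\[
\|x_i-x^w\|_2^*\le\Big(\frac{\sum_kD^k}{2\mu}\Big)^{1/2}+\frac{\upsilon}{\mu}+C\eps^\kappa .
\]
\item Without either structural condition, if $x_t^*$ is $\upsilon$-Lipschitz in $t$, then
\[
\|x_i-x^*\|_2^*\le\frac{|\frac1N\sum_j\sigma_j|}{\sqrt{2\mu}}+\frac{\upsilon}{\mu}+C\Big(\gamma_3^{-\kappa/2}+\frac{\alpha_2}{\gamma_3^{(1+p)/2}}+\frac{\beta_2}{\gamma_3^{(1+q)/2}}\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In 1), $\bar F=-\gamma_4\nabla f^w$ is $\mu$-contractive. Let $\bar x$ solve $\dot{\bar x}=\bar F(t,\bar x)$. Then $\frac{d}{dt}|\bar x-x^w|\le-\mu|\bar x-x^w|+\upsilon$, and It\^o's formula gives
\[
\tfrac{d}{dt}\E|X-\bar x|^2\le-2\mu\E|X-\bar x|^2+\tfrac{d}{dt}\E|\cM_t|^2 .
\]
The claim follows from Theorem \ref{th-main}. In 2), Theorem \ref{th-db} shows that $|\bar F-\frac1N\sum_jF_j|\le C(\alpha+\beta)$ and $(\sum_kD^k)^{1/2}\le|\frac1N\sum_j\sigma_j|+C(\alpha+\beta)$. Add the difference of the fields to $\Upsilon$, repeat the argument, and use $\eps\le\gamma_3^{-1/2}$.
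\end{proof}

\begin{remark}
In 1), the error becomes arbitrarily small if we increase first $\gamma_4$ and then the coupling. So the agents track $x^w$, and their error relative to $x^*$ is essentially $|x^w-x^*|$. Part 2) shows that the rule
\begin{equation}\label{rule}
\gamma_3\to\infty,\qquad\alpha_2=o\big(\gamma_3^{(1+p)/2}\big),\qquad\beta_2=o\big(\gamma_3^{(1+q)/2}\big)
\end{equation}
removes this bias on every graph satisfying Assumption \ref{A-graph}. For the present class of noises, it replaces the graph condition of \cite{LH,LH2}.
\end{remark}

The last theorem shows that the selection of weights has real effects on every graph without detail balance. For $n=1$ and $f_i=\frac12(x-\zeta_i)^2$, call $\limsup_t|\E x_{1,t}-\bar w\zeta|$ the \emph{bias}. With admissible noise, Theorem \ref{th-main} gives
\begin{equation}\label{quad}
\text{bias}=|(w-\bar w)\zeta|+O(\eps^\kappa),\qquad
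\|x_i-\bar w\zeta\|_2^*=\Big(|(w-\bar w)\zeta|^2+\frac{D}{2\gamma_4}\Big)^{1/2}+O(\eps^\kappa).
\end{equation}

\begin{theorem}\label{th-eff}
Suppose that $\mathcal A\ne\mathcal A^T$ and $F_i=-\gamma_4\nabla f_i$, with $\gamma_4>0$ fixed.
\begin{enumerate}
\item (Noise creates a bias.) Let $\alpha_2=1$, $\beta_2=\theta\gamma_3^{(1+q)/2}$ and $\gamma_3\to\infty$. Without noise, the bias tends to zero for every $\zeta$. For almost every $S$ and all sufficiently small $\theta>0$, it stays bounded away from zero for some $\zeta$.
\item (Noise removes a bias.) Let $\alpha_2=\gamma_3^a$ with $p<a<(1+p)/2$, let $\beta_2=1$ and let $\gamma_3\to\infty$. With any admissible noise, the bias tends to zero for every $\zeta$. Without noise, it has a positive limit for some $\zeta$.
\item (Noise destabilizes a common minimizer.) Let $n=d=2$. There are diagonal matrices $\sigma_i$, normalized gains, and constants $0<L_1<L_2$ with the following property. For every $A>0$ there are smooth time-invariant costs, all minimized at $0$, which satisfy Assumption \ref{A-F} and $L_1I\preceq\nabla^2f_i\preceq L_2I$, and for which $\|x_i\|_2^*\ge A$ for all small $\eps$.
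\end{enumerate}
\end{theorem}
\begin{proof}
In 1) and 2), let $\mathcal H$ be the closed-loop vector field without noise. Its flow contracts the maximum norm at rate $\gamma_4$, so it has a globally attracting equilibrium $x^e$. Considering an index at which $|x_i-x_i^e|$ is largest, we find
\begin{equation}\label{res}
\gamma_4\max_i|x_i-x_i^e|\le\max_i|\mathcal H_i(x)|\qquad(x\in\R^N).
\end{equation}

1) By Assumption \ref{A-graph}, we can solve $\cL y=\gamma_4(\zeta-\one\bar w\zeta)$. At $x=\one\bar w\zeta+y/\gamma_3$ we have $\mathcal H(x)\to0$, because $\alpha_2\gamma_3^{-p}$ and $\beta_2\gamma_3^{-q}$ tend to zero. So the noise-free bias vanishes by \eqref{res}. With noise, $\alpha\to0$, and $\beta=\theta\gamma^{(1+q)/2}$ tends to a limit in $(0,\theta)$. For almost every $S$ there is $j$ with $J_q(S)_j\ne0$. Take $\zeta=\cL\mathbf e_j$. Then $(w-\bar w)\zeta=(w\cL)_j$, and \eqref{exp} and \eqref{quad} give the claim.

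2) These gains satisfy \eqref{rule}, so $w\to\bar w$ and \eqref{quad} applies. For the noise-free claim, the differentiation used after \eqref{cons} provides $y$ with $\sum_{i,j}a_{ij}\sig^p(y_j-y_i)\ne0$. Put $\zeta_i=-\sum_ja_{ij}\sig^p(y_j-y_i)$ and $x=(\gamma_4/\alpha_2)^{1/p}y$. Then $\mathcal H(x)\to0$, because $\gamma_3\alpha_2^{-1/p}$ and $\beta_2\alpha_2^{-q/p}$ tend to zero. By \eqref{res}, $x^e\to0$, whereas $\bar w\zeta\ne0$.

3) Take $\sigma_i=\operatorname{diag}(s_i,2s_i)$ with $s_i>0$, and $\alpha=\beta=\theta$. Since $J_m(2s)=2^{m-1}J_m(s)$, Theorem \ref{th-db} gives $w^1\ne w^2$ for almost every $s$ and small $\theta$. Fix such $s,\theta$. After relabeling the agents, $z_0=(w_1^2w_2^1)/(w_1^1w_2^2)\ne1$, where superscripts denote coordinates. Choose $z$ strictly between $1$ and $z_0$. Put $H_1=(1,1)^T(1,1)$, $H_2=(1,z)^T(1,z)$ and $H_i=0$ for $i>2$. The matrix $\bar H=\sum_i\operatorname{diag}(w_i^1,w_i^2)H_i$ satisfies
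\[
\det\bar H=w_1^1w_2^2(z-z_0)(z-1)<0 .
\]
This persists when we add $L_1I$ to every $H_i$, with $L_1>0$ small, as we now do. Hence $\xi\bar H=-\lambda\xi$ for a real unit row vector $\xi$ and some $\lambda>0$.

Let $\chi$ be smooth and convex, with $\chi(r)=|r|$ for $|r|\ge1$. The function $\Theta(r,r')=\frac12(r+r'+\chi(r-r'))$ is convex, is nondecreasing in each argument, and commutes with adding a number to both arguments. For $\Lambda>\max_i|H_i|$ and $m\ge1$, put
\[
\tilde f_i(x)=\Theta\big(\tfrac12x^TH_ix,\ \Lambda|x|^2-2\big),\qquad f_i(x)=m^2\tilde f_i(x/m).
\]
These costs are $L_1$-strongly convex, and their Hessians are bounded independently of $m$. They equal $\frac12x^TH_ix$ for $|x|\le cm$, and they coincide outside a compact set. So Assumption \ref{A-F} holds and $|\bar F(x)+\gamma_4\bar Hx|\le C|x|^2/m$. In the rest of this proof, only $C'$ depends on $m$.

Let $\Xi_t=\int_t^\infty e^{-\gamma_4\lambda(t'-t)}\xi\,d\cM_{t'}$. Multiply \eqref{red} at time $t'$ by $e^{-\gamma_4\lambda(t'-t)}\xi$ and integrate over $t'\ge t$. This gives
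\[
\limsup_{t\to\infty}\E|\xi x_{1,t}+\Xi_t|\le C(\|\hat x\|_2^*)^2/m+C'\eps^\kappa .
\]
The two coordinates of $\cM$ are driven by independent Brownian motions, and all $s_i$ are positive. So the quadratic variation of $\xi\cM$ has its rate in $[c,C]$. Hence $\E\Xi_t^2\ge c$ and $\E\Xi_t^4\le C$, and H\"older's inequality gives $\E|\Xi_t|\ge c$. Since $\Xi_t$ has conditional mean zero given the past, we also have $\E|\Xi_t|\le2\E|\xi x_{1,t}+\Xi_t|$. Thus $(\|\hat x\|_2^*)^2\ge cm$ for small $\eps$. Choosing $m$ large completes the proof.
\end{proof}

\begin{remark}
The noisy part of 1) holds, with the same proof, for $\alpha_2=\theta\gamma_3^{(1+p)/2}$ and $\beta_2=1$. Hence neither $o(\cdot)$ in \eqref{rule} can be replaced by $O(\cdot)$. Part 2) is a network form of the linearizing effect of dither \cite{ZS}. In 3), the two coordinates receive different weights, so $\bar F$ need not be a gradient. On a detail-balanced graph, Corollary \ref{cor} would bound the limiting error by $|\frac1N\sum_j\sigma_j|/\sqrt{2\gamma_4L_1}$ for all these costs.
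\end{remark}

\section{Examples}
Both examples are computed analytically. They use the directed triangle $a_{12}=a_{23}=a_{31}=1$, with $n=1$ and $f_i=\frac12(x-\zeta_i)^2$.

\begin{example}
Let one scalar Brownian motion drive all agents, with $\sigma_i=i\sigma$ and $\sigma>0$. Write $G_j=\varrho_{j,j+1}^2$, with indices modulo $3$. Along $e^{-\cL t}S$, the edge differences $\eta_j$ satisfy $\dot\eta_j=\eta_{j+1}-\eta_j$ and add up to zero. Integrating $\frac{d}{dt}\eta_j^2$ gives
\[
3G_j+G_{j+1}-G_{j+2}=(\sigma_{j+1}-\sigma_j)^2,\qquad\text{so}\qquad(G_1,G_2,G_3)=\tfrac{\sigma^2}{6}(4,1,7).
\]
For $q=3$ and $\alpha=0$, formula \eqref{exp} becomes
\[
w=\Big(\frac13,\ \frac13+\frac{\beta\sigma^2}{2},\ \frac13-\frac{\beta\sigma^2}{2}\Big)+o(\beta).
\]
If $\zeta=(0,1,-1)^T$, the optimum is $0$. As $\eps\to0$, the agents instead fluctuate around $\beta\sigma^2+o(\beta)$, whatever the value of $\gamma_4$.
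\end{example}

\begin{example}
Let $\alpha_2=\beta_2=\gamma_3\to\infty$ and $\zeta=(-1,-1,2^p)^T$, so that the optimum is $(2^p-2)/3\ne0$. Without noise, the argument for Theorem \ref{th-eff}, part 2), with $y=(0,1,2)^T$ shows that the equilibrium tends to $0$. Now give the agents independent noises of equal strength, $S=\sigma I$. Cyclic symmetry forces $w=\bar w$ for all gains, so the bias tends to zero for every $\sigma>0$, however small.

The missing detail balance still appears in the variance. For fixed normalized gains with $\gamma<1$, Theorem \ref{th-db} and \eqref{quad} show that the long-run mean-square error tends to $D/(2\gamma_4)>\sigma^2/(6\gamma_4)$ as $\eps\to0$. A linear coupling or an undirected triangle attains $\sigma^2/(6\gamma_4)$.
\end{example}

\section{Conclusion}
We have identified the long-run behavior of strongly coupled fixed-time optimization protocols with additive noise on strongly connected digraphs. The agents average their gradients with weights selected by the noise. Detail balance is exactly the condition that makes these weights independent of the noise and the gains, and in its absence the rule \eqref{rule} recovers the intended objective.

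The reduction holds for all gains with $\gamma_3\ge\gamma_*$, but we proved $w\ne\bar w$ only for small normalized nonlinear gains. We also do not claim that the rate $\eps^\kappa$ is optimal. These two points, together with time- or state-dependent noise and the Hessian estimator on general digraphs, are left for future work.

\end{document}
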